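# Inverse Rendering of Lambertian Surfaces Under Rank-Deficient Lighting: Sharp Uniqueness Thresholds

Claude

*Autonomous unpublished manuscript*

***Abstract*— In the noiseless spherical harmonic (SH) model, the images of a Lambertian object of known shape form a matrix $Y=\Phi SX$. Nguyen and Do characterized the matrices $S$ for which the nonzero albedos $\Phi$ and the lighting $X$ are unique up to scale whenever $X$ has full row rank $M$. We study uniqueness for every lighting matrix of rank at least $M-k$. For SHs of order $d\ge2$, where $M=(d+1)^2$, we determine the least number of pixels needed. It is $M+1$ for $k=0$, $M+k+2$ for $1\le k\le 2d-2$, and $M+k+3$ for $k=2d-1,2d$. Almost every choice of that many surface normals suffices, no smaller set does, and for $k>2d$ no set does. In the nine-harmonic model, sixteen generic pixels therefore determine any five linearly independent lightings, together with the albedo of each pixel that is not black in all images. Both numbers are optimal. We also extend the criterion of Nguyen and Do to every rank $r\ge2$, and find the sharp threshold for generic unstructured $S$.**

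***Index Terms*— Inverse rendering, spherical harmonics, matrix factorization, blind calibration, identifiability, Gale transform.**

## I. Introduction

Relighting an object requires separating its texture from the illumination under which it was photographed. For a convex Lambertian object under distant light, a few spherical harmonics describe the shading well [2], [3]. Known geometry then reduces the task to factoring an image matrix as $Y=\Phi SX$. The $N\times M$ matrix $S$ is known, the diagonal matrix $\Phi$ holds the albedos, and the columns of $X$ describe the lightings.

Nguyen and Do [1, Thm. 1] proved that, when $X$ has rank $M$, the factorization is unique up to scale exactly when $S$ has *nonseparable full rank* (NSFR). Their guarantee covers every such $X$, but it requires at least $M$ images. Li, Lee and Bresler [5] need fewer images, but assume that both $S$ and $X$ are generic. Their theorem cannot be applied to a prescribed lighting. Nor can it be applied to SH matrices, which form a set of measure zero.

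Our work keeps the guarantee for every lighting and lowers the rank. The main contribution is Thm. 2, which gives the exact trade-off between lighting rank and number of pixels for SH matrices of each order $d\ge2$. In particular, the rank needed for generic normals drops from $(d+1)^2$ to $d^2+1$, and no geometry allows a lower value.

Three further results accompany it. Thm. 1 is a necessary and sufficient condition on an arbitrary $S$, which reduces to NSFR at full rank. Thm. 3 describes the ambiguous lightings of low rank when the normals are sufficiently varied and no pixel is black throughout. Thm. 4 gives the threshold for generic unstructured matrices. All results concern noiseless data.

Sec. II discusses earlier work, and Sec. III collects algebraic background. Sec. IV states the problem. Secs. V, VI and VII treat arbitrary, SH and unstructured matrices, respectively. Sec. VIII concludes, and the longer proofs are in the appendices.

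## II. Related Work

The factorization is also known as blind gain and phase calibration. Li, Lee and Bresler [4] gave another proof of the sufficiency in [1]. In [5] they showed that $J$ images suffice for almost all complex $(\Phi,S,X)$ when $(N-1)/(N-M)\le J\le M$. Uniqueness for every $X$ is a stronger property, with different thresholds.

Troccoli and Allen [6] proposed algorithms that eliminate the albedo by taking the ratio of two images, including one with SH lighting. The proof of Thm. 3 starts from the same elimination.

Parts of the unstructured problem have appeared in other settings. For $M=4$ and lighting rank $r=3$ it is camera resectioning, whose critical twisted cubics were found by Buchanan [7]. For $r=2$ and real $S$, sufficiency in Thm. 4 follows from the $4M-6$ theorem of Evans and Lai [8] on conjugate phase retrieval. For $2r\ge M$, the failure of generic complex $S$ below our threshold follows from Landesman's interpolation theorem for smooth scrolls [9], which extends cases treated in [10]. Thm. 4 covers all ranks, accounts for degenerate ambiguities, and has a lower bound valid for every complex $S$.

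For SH matrices we pass from the range of $S$ to its orthogonal complement, which is the classical Gale transform. Eisenbud and Popescu [10, Ex. 3.4] used it to show that nine general points of $\mathbb P^4$ are the intersection of two cubic scrolls. Appendix A extends that description to every order. It then uses complex conjugation, which exchanges the two scrolls, to exclude real ambiguities.

## III. Preliminaries

### A. Spherical Harmonics as Forms

Let
$$\mathcal R=\mathbb R[\xi_0,\xi_1,\xi_2,\xi_3]/(\xi_1^2+\xi_2^2+\xi_3^2-\xi_0^2),$$
and let $V\subset\mathbb P^3(\mathbb C)$ be the corresponding quadric. We identify a unit normal $n$ with the point $(1,n)$. The degree-$t$ part $\mathcal R_t$ is then the span of the SHs of order at most $t$, and has dimension $(t+1)^2$. The *SH matrix of order $d$* of normals $n_1,\dots,n_N$ represents the evaluation map $\mathcal R_d\to\mathbb R^N$.

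The ring $\mathcal R$ is a unique factorization domain (UFD). Indeed, $u=\xi_0-\xi_3$ is prime because $\xi_1^2+\xi_2^2$ is irreducible over $\mathbb R$. Moreover, $\mathcal R[1/u]=\mathbb R[\xi_1,\xi_2,u^{\pm1}]$ is a UFD, so Nagata's criterion [11] applies.

For almost every choice of $(t+1)^2$ normals, evaluation is injective on $\mathcal R_t$, since its determinant is a nonzero analytic function of the normals. Thus almost every tall SH matrix has *Kruskal full rank* (KFR), meaning that any $M$ of its rows are independent.

### B. Three Classical Facts

**(F1)** A general hyperplane meets an irreducible nondegenerate complex curve in $\mathbb P^m$ in as many distinct points as its degree, and any $m$ of these points are linearly independent [12, Ch. III].

**(F2)** Suppose that the common zero set $\Xi\subset V$ of $P_1,P_2\in\mathcal R_{d+1}$ consists of exactly $2(d+1)^2$ points. Then the intersection is transversal, and every form vanishing on $\Xi$ lies in $(P_1,P_2)$. After fixing representatives of the points, there are nonzero weights $\rho_p$ with
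$$\sum_{p\in\Xi}\rho_pF(p)=0\qquad\text{for all }F\in\mathcal R_{2d}.$$
These are the theorems of Bézout, Noether and Cayley–Bacharach [13]. Averaging a generic multiple of this relation with its conjugate makes the weights real at real points.

**(F3)** The ideal of $2\times2$ minors of a $2\times m$ matrix of linear forms has height at most $m-1$. If equality holds, the quotient ring is Cohen–Macaulay of degree $m$ (Eagon–Northcott; see [11, App. A2]).

*Proposition 1: For almost every choice of $(d+2)^2-2$ normals, the forms of $\mathcal R_{d+1}$ vanishing at them have a basis $P_1,P_2$ as in (F2). Any $(d+2)^2-2$ points of $\Xi$ impose independent conditions on forms of degree $d+1$.*

*Proof:* Embed $V$ in $\mathbb P^{(d+2)^2-1}$ by the forms of degree $d+1$. Its degree is $2(d+1)^2$, and a general hyperplane section is an irreducible nondegenerate curve. By (F1), a general linear space of codimension two cuts out a set $\Xi$ with the stated properties, and is spanned by any $(d+2)^2-2$ of its points. The tuples spanning such a space therefore contain a nonempty Zariski open set. This set contains almost every real tuple, because the sphere is Zariski dense in $V$. □

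## IV. Problem Statement

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$. For SH matrices we always take $\mathbb K=\mathbb R$. Let $S\in\mathbb K^{N\times M}$, with $N>M$, have rows $s_i^T$. Throughout,
$$2\le r\le M,\qquad k=M-r,\qquad Z=\operatorname{diag}(z).$$

*Definition 1: A matrix $X\in\mathbb K^{M\times J}$ is* identifiable *if $\Phi SX=\tilde\Phi S\tilde X$, with $\Phi,\tilde\Phi$ diagonal and invertible, implies $\tilde X=\alpha X$ for some scalar $\alpha$. The matrix $S$ is* $r$-identifying *if every $X$ of rank at least $r$ is identifiable.*

Call pixel $i$ *black* if $s_i^TX=0$. For identifiable $X$, the albedos of all other pixels are determined up to the same scale. If $S$ has no zero row and $X$ has rank $M$, no pixel is black. Hence [1, Thm. 1] says that a real $S$ without zero rows is $M$-identifying exactly when it has NSFR. Here NSFR means that $S$ has rank $M$ and its rows cannot be split into two nonempty groups whose ranks sum to $M$.

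*Definition 2: An* ambiguity of rank $r$ *is a triple $(X,X',z)$ with $X,X'\in\mathbb K^{M\times r}$ and $z\in\mathbb K^N$ such that*
$$\operatorname{rank}X=r,\qquad X'\notin\mathbb KX,\qquad ZSX=SX'.\tag{1}$$

*Proposition 2: $S$ fails to be $r$-identifying if and only if it has an ambiguity of rank $r$. The matrices that fail form a closed set, and deleting rows preserves failure.*

*Proof:* Let $(*)$ be the condition that some $X,X'$ satisfy the first two requirements of (1), with $s_i^TX$ and $s_i^TX'$ linearly dependent for every $i$. An ambiguity gives $(*)$.

Assume $(*)$. For all but finitely many $t$, the matrix $X+tX'$ has rank $r$, and $s_i^T(X+tX')$ vanishes only if $s_i^TX=s_i^TX'=0$. Two such values of $t$ give nonproportional lightings whose images differ by nonzero row factors. Thus $S$ fails.

Now assume that $S$ fails. If $Sv=0$ with $v\ne0$, take any $X$ of rank $r$, $X'=X+v\mathbf 1^T$ and $z=\mathbf 1$. Otherwise, choose $X_0$ of rank at least $r$ with $ZSX_0=S\tilde X$ and $\tilde X\notin\mathbb KX_0$. The map $T=S^\dagger ZS$ is not scalar on the range of $X_0$. As $r\ge2$, it is not scalar on some $r$-dimensional subspace of that range. Take a basis $X$ of this subspace and $X'=TX$.

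Condition $(*)$ survives the deletion of rows. By changing the column basis, subtracting a multiple of $X$ from $X'$ and rescaling, we may require
$$X^*X=I,\qquad \operatorname{tr}(X^*X')=0,\qquad \|X'\|_F=1.$$
These pairs form a compact set, so $(*)$ is a closed condition on $S$. □

## V. Uniqueness for an Arbitrary Matrix

For $S$ of full column rank, let $\mathcal L$ be its range and $\mathcal L^\perp=\ker S^T$. Put
$$\mathcal U_z=\{u\in\mathcal L:Zu\in\mathcal L\},\qquad \mathcal W_z=\{w\in\mathcal L^\perp:Zw\in\mathcal L^\perp\}.$$
An ambiguity of rank $r$ exists exactly when some $z$ has $\dim\mathcal U_z\ge r$ with $Z$ not scalar on $\mathcal U_z$. Since $\mathcal W_z=(\mathcal L+Z\mathcal L)^\perp$ and $\dim(\mathcal L+Z\mathcal L)=2M-\dim\mathcal U_z$, we have
$$\dim\mathcal W_z=\dim\mathcal U_z+N-2M.\tag{2}$$

### A. A Necessary and Sufficient Condition

*Definition 3: A matrix $S$ of full column rank is* $k$-separable *if, for some $z$, the space $\mathcal L$ has a basis with two properties:*

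1. *It consists of eigenvectors of $Z$ and at most $k$ chains $u,Zu,\dots,Z^\ell u$, with $\ell\ge0$.*
2. *The vector $z$ is not constant on the union of the supports of those basis vectors that do not end a chain.*

For $k=0$ and $S$ without zero rows, this says that $\mathcal L$ splits over a nontrivial partition of the pixels. That is the separability of [1].

*Theorem 1: $S$ is $(M-k)$-identifying if and only if it has full column rank and is not $k$-separable.*

*Proof:* Full column rank is necessary by the proof of Proposition 2. If $S$ is $k$-separable, the basis vectors that do not end a chain span a subspace of $\mathcal U_z$. It has dimension at least $M-k$, and $Z$ is not scalar on it.

Conversely, take an ambiguity. We follow the usual construction of the Kronecker–Brunovský form [14]. The spaces
$$\mathcal L_j=\{u:u,Zu,\dots,Z^ju\in\mathcal L\}$$
decrease to a $Z$-invariant space, which has a basis of eigenvectors. The map $Z$ induces injections $\mathcal L_{j+1}/\mathcal L_{j+2}\to\mathcal L_j/\mathcal L_{j+1}$. Choose representatives of a basis of the last nonzero quotient, if there is one. Apply $Z$, extend to a basis of the preceding quotient, and repeat. This produces $\dim(\mathcal L_0/\mathcal L_1)\le k$ chains. The vectors that do not end a chain span $\mathcal L_1=\mathcal U_z$, on which $Z$ is not scalar. □

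### B. Relations in the Orthogonal Complement

We write $\odot$ for the entrywise product.

*Definition 4: A* $c$-relation *consists of vectors $w_a,w'_a\in\mathcal L^\perp$, $1\le a\le c$, such that $w_a\odot w'_b=w_b\odot w'_a$ for all $a,b$, and the $c$ vectors $\alpha w_a+\beta w'_a$ are independent over $\mathbb C$ for every $(\alpha,\beta)\in\mathbb C^2\setminus\{0\}$.*

*Proposition 3: Let $S$ have KFR and an ambiguity $(X,X',z)$ of rank $r$. Put $m(t)=\dim\ker(X'-tX)$. Then*
$$|\{i:z_i=t\}|\le k+m(t)<M\quad\text{for all }t.\tag{3}$$
*If $c=N-M-k\ge1$, then $S$ has a $c$-relation.*

*Proof:* We have $m(t)<r$ because $X'\ne tX$. The rows with $z_i=t$ lie in the left kernel of $X'-tX$, which has dimension $k+m(t)<M$. So KFR gives (3).

By (2), $\mathcal W_z$ contains independent vectors $w_1,\dots,w_c$. Set $w'_a=Zw_a$. By KFR, a nonzero complex vector in $\ker S^T$ has more than $M$ nonzero entries. Hence (3) shows that $\alpha I+\beta Z$ is injective on that kernel whenever $(\alpha,\beta)\neq0$. □

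*Proposition 4: If $k\ge1$ and $N\le M+k+1$, no $S$ is $r$-identifying.*

*Proof:* By Proposition 2, we may assume that $N=M+k+1$ and that $S$ has KFR. Any $k+1\ge2$ coordinates of a vector in $\mathcal L^\perp$ can then be prescribed freely. So for generic $w,w'\in\mathcal L^\perp$, the ratios $z_i=w'_i/w_i$ are defined and distinct. As $w\in\mathcal W_z$, (2) gives $\dim\mathcal U_z\ge r$. The eigenspaces of $Z$ are lines, so $Z$ is not scalar on $\mathcal U_z$. □

## VI. Spherical Harmonic Matrices: Uniqueness and Exact Solution

### A. The Number of Pixels

*Theorem 2: Let $d\ge2$, $M=(d+1)^2$ and $0\le k\le M-2$. Define*
$$N_d(k)=\begin{cases}M+1,&k=0,\\ M+k+2,&1\le k\le 2d-2,\\ M+k+3,&k=2d-1,\ 2d,\\ \infty,&k>2d.\end{cases}$$
*If $N\ge N_d(k)$, the SH matrix of order $d$ is $(M-k)$-identifying for almost every choice of $N$ normals. If $N<N_d(k)$, it is $(M-k)$-identifying for no choice of normals.*

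*Proof:* Necessity is proved in Appendix C. Sufficiency rests on two lemmas, proved in Appendices A and B.

*Lemma 1: Let $N=(d+2)^2$. Suppose that $S$ has KFR and that no nonzero form of $\mathcal R_{d+1}$ vanishes at all the normals. Then $S$ has no real $3$-relation.*

*Lemma 2: For almost every choice of $(d+2)^2-3$ normals, $S$ has no real $2$-relation.*

By Proposition 2 it suffices to take $N=N_d(k)$, and we may assume KFR. For $k=0$, KFR implies NSFR [1, Prop. 2].

For $1\le k\le2d-2$, an ambiguity would give a $2$-relation by Proposition 3. Here $N\le(d+2)^2-3$, so almost every choice of normals can be completed to a set satisfying Lemma 2. Padding the relation with zeros gives a contradiction.

For $k=2d-1,2d$, an ambiguity would give a $3$-relation, and $N\le(d+2)^2$. The same argument applies with Lemma 1. □

At the lowest rank $r=d^2+1$, the proof gives an explicit certificate. It suffices to find $(d+2)^2$ pixels whose SH matrix of order $d$ has KFR and whose SH matrix of order $d+1$ is invertible.

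### B. Lightings of Low Rank

Some lightings of rank at most $d^2$ are always ambiguous. With enough normals we can say which ones. Regard the columns of $X$ as forms $f_1,\dots,f_J\in\mathcal R_d$.

*Theorem 3: Let $d\ge1$. Suppose that no nonzero form of $\mathcal R_{2d}$ vanishes at all the normals, as holds for almost every choice of $N\ge(2d+1)^2$ normals. If the $f_j$ have no common factor of positive degree in $\mathcal R$, then $X$ is identifiable. When no pixel is black, the converse also holds.*

*Proof:* Let $g_1,\dots,g_J$ be the lighting in another factorization. Each $f_ag_b-f_bg_a$ vanishes at all the normals, so it is zero. If the $f_j$ have no common factor, unique factorization gives $g_j=\alpha f_j$ with $\alpha\in\mathcal R_0=\mathbb R$.

Conversely, let $h$ be a common factor of positive degree. If no pixel is black, $h$ vanishes at no normal. Choose $\tilde h$ of the same degree, close to $h$ and not proportional to it. Multiply the lightings by $\tilde h/h$ and the $i$-th albedo by $h(n_i)/\tilde h(n_i)$. The images are unchanged. □

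*Corollary 1: For $d=2$ and normals as in Thm. 3, any two directional sources with distinct directions are identifiable in the SH model.*

*Proof:* The order-two truncation of $\max(t,0)$ is $(3+16t+15t^2)/32$, which has two negative roots $t_1,t_2$. A source in the unit direction $l$ therefore gives a form with irreducible factors $l_1\xi_1+l_2\xi_2+l_3\xi_3-t_j\xi_0$. As both roots are negative, either factor determines $l$. □

### C. Exact Solution

The SVD-based algorithm of [1] applies without change to an identifiable real $X$ with no black pixel. By [1, Lemma 3], whose proof does not use the rank of $X$, the null space of $(I-SS^\dagger)\odot(YY^T)$ consists of those $z$ for which $ZY$ has columns in $\mathcal L$. It contains the vector $z_0$ of reciprocal albedos. For any null vector $z$ and small $t$, the vector $z_0+tz$ has no zero entry and defines another factorization. Hence $z$ is proportional to $z_0$.

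## VII. Unstructured Matrices

*Theorem 4: Let $N>M$ and $2\le r\le M$. If*
$$(r-1)N\ge r(2M-r)-2,\tag{4}$$
*then almost every real or complex $N\times M$ matrix is $r$-identifying. If (4) fails, no complex matrix is $r$-identifying, and the real matrices that fail contain a nonempty open set.*

*Proof:* Necessity is proved in Appendix D. Inequality (4) is equivalent to
$$(r-1)(N-M-k-1)\ge2k-1,\tag{5}$$
and so, together with $N>M$, it implies $N>M+k$. We bound the dimension of the constructible set of complex tuples $(S,X,X',z)$ that satisfy (1) with $S$ of KFR.

The nonzero kernels of $X'-tX$ lie in different eigenspaces of $X^\dagger X'$, so they are independent. Let them occur at $t_1,\dots,t_p$, with dimensions $m_1,\dots,m_p$, and put $\mathcal N_a=\{i:z_i=t_a\}$. There are finitely many choices of $p$, the $m_a$ and the $\mathcal N_a$. For each choice, count parameters as follows.

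- The $t_a$ and the kernels contribute $p+\sum_am_a(r-m_a)$.
- The matrix $X$ contributes $Mr$, and $X'$ contributes a further $M(r-\sum_am_a)$.
- A row with $i\in\mathcal N_a$ contributes $k+m_a$. Any other pair $(z_i,s_i)$ contributes $k+1$.

The total is
$$2Mr+N(k+1)+\sum_a\big[1-m_a(k+m_a)+|\mathcal N_a|(m_a-1)\big].$$
By (3), each bracket is at most $1-k-m_a\le0$.

For fixed $S$, one ambiguity yields the family
$$\Big((X+\gamma X')G,\ (\alpha X'+\beta X)G,\ \Big(\frac{\alpha z_i+\beta}{1+\gamma z_i}\Big)_i\Big),$$
where $G\in GL_r(\mathbb C)$ and $(\alpha,\beta,\gamma)$ is near $(1,0,0)$. By (3), two level sets of $z$ contain at most $2k+r=M+k<N$ indices. So $z$ takes at least three values, and the members of the family are distinct. Each nonempty fiber over $S$ therefore has dimension at least $r^2+3$.

It follows that the failing KFR matrices have dimension at most $2Mr+N(k+1)-r^2-3$, which is less than $NM$ by (4). All failing matrices thus lie in a proper algebraic subset of $\mathbb C^{N\times M}$. Its real points also have measure zero. □

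The two fields do behave differently below (4). For $M=4$ and $r=2$, (4) requires ten rows, whereas Thm. 3 gives real $2$-identifying matrices with nine. Table I compares Thms. 2 and 4 for nine harmonics.

**TABLE I.** Least $N$ for which almost every $S$ is $r$-identifying, with $M=9$

| Rank $r$ | 9 | 8 | 7 | 6 | 5 | 4 | 3 | 2 |
|---|---|---|---|---|---|---|---|---|
| SH matrices | 10 | 12 | 13 | 15 | 16 | ∞ | ∞ | ∞ |
| Unstructured matrices | 10 | 12 | 13 | 14 | 16 | 18 | 22 | 30 |

## VIII. Concluding Remarks

For SHs of order $d\ge2$ and enough generic normals, uniqueness for every lighting persists down to rank $d^2+1$, and we have found the exact number of pixels at each rank. We have not studied sensitivity to noise. We have also not determined the least number of rows of a specially designed real unstructured matrix, which can lie below (4).

## Appendix A: Proof of Lemma 1

Rotate so that no normal is the north pole, and use the stereographic coordinate $\zeta=(\xi_1+\sqrt{-1}\,\xi_2)/(\xi_0-\xi_3)$. Let $B_{s,t}$ be the complex span of the monomials $\zeta^a\bar\zeta^b$ with $a\le s$ and $b\le t$. On the sphere, $(1+|\zeta|^2)^t\,\mathcal R_t\otimes\mathbb C=B_{t,t}$.

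Scaling the rows of $S$ by positive numbers does not affect the existence of a real relation. We may thus assume that $\mathcal L_{\mathbb C}$ is $B_{d,d}$ evaluated at $\zeta_1,\dots,\zeta_N$. By hypothesis, evaluation is injective on $B_{d+1,d+1}$.

Let $\mathcal A=\operatorname{Sym}(\mathcal L^\perp_{\mathbb C})$. This is the ring of polynomial functions on $\mathbb C^N/\mathcal L_{\mathbb C}$, and it has $N-M=2d+3$ variables. By KFR, the standard basis vectors $e_i$ give $N$ distinct points of the associated projective space. Call this set $\Gamma^*$. The linear form $w\in\mathcal L_{\mathbb C}^\perp$ takes the value $w_i$ at $e_i$.

Let $\mathcal T=B_{d+1,d}^\perp\subset\mathbb C^N$, which has dimension $d+2$. For $t\in\mathcal T$, both $t$ and $\zeta\odot t$ lie in $\mathcal L^\perp_{\mathbb C}$. Form the $2\times(d+2)$ matrix over $\mathcal A$ with columns $(t,\zeta\odot t)^T$, where $t$ runs through a basis of $\mathcal T$. Let $I$ be its ideal of $2\times2$ minors. The conjugate ideal $\bar I$ arises in the same way from $B_{d,d+1}$ and $\bar\zeta$.

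*Step 1: The zero set of $I+\bar I$ is $\Gamma^*$.* The minors clearly vanish on $\Gamma^*$. Conversely, suppose that they vanish at the class of $v\in\mathbb C^N$. The two rows of each matrix are then dependent at $v$. Hence there are nonzero $l\in B_{1,0}$ and $l'\in B_{0,1}$ such that, at all the normals,
$$lv=F,\qquad l'v=F',\qquad\text{with }F\in B_{d+1,d},\ F'\in B_{d,d+1}.$$
The element $l'F-lF'$ of $B_{d+1,d+1}$ vanishes at the normals, so it is zero. Viewed as bihomogeneous forms, $l$ and $l'$ are coprime. Thus $F=lH$ with $H\in B_{d,d}$, and $l\,(v-H)=0$ at every normal. As $l$ vanishes at no more than one $\zeta_i$, the vector $v$ is a multiple of some $e_i$ modulo $\mathcal L_{\mathbb C}$.

*Step 2: $I+\bar I$ is the vanishing ideal of $\Gamma^*$, and $I\cap\bar I=I\bar I$.* By Step 1, $I+\bar I$ has height $2d+2$. Heights of homogeneous ideals of $\mathcal A$ are subadditive, so (F3) forces both $I$ and $\bar I$ to have height $d+1$. Their quotient rings are therefore Cohen–Macaulay of dimension $d+2$ and degree $d+2$.

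We now use reduction to the diagonal [15, Ch. V]. The ring $(\mathcal A/I)\otimes_{\mathbb C}(\mathcal A/\bar I)$ is Cohen–Macaulay of dimension $2d+4$ and degree $(d+2)^2=N$. The $2d+3$ linear forms $x\otimes1-1\otimes x$, with $x$ a variable of $\mathcal A$, cut it down to the one-dimensional ring $\mathcal A/(I+\bar I)$. They thus form a regular sequence. Their first Koszul homology vanishes, and it equals
$$\operatorname{Tor}_1^{\mathcal A}(\mathcal A/I,\mathcal A/\bar I)=(I\cap\bar I)/I\bar I.$$
Moreover, $\mathcal A/(I+\bar I)$ is Cohen–Macaulay of degree $N$ and is supported on $N$ distinct projective points. It is therefore reduced.

In particular, $I\cap\bar I$ contains no nonzero form of degree less than four.

*Step 3: There is no real $3$-relation.* Given one, form the matrix over $\mathcal A$
$$\Omega=\begin{bmatrix}w_1&w_2&w_3\\w'_1&w'_2&w'_3\end{bmatrix},$$
and let $q$ be its vector of signed $2\times2$ minors, so that $\Omega q=0$. By Definition 4, the zero set of $q$ is a union, over $(\alpha:\beta)\in\mathbb P^1$, of linear spaces of codimension three. It has codimension at least two. Hence $q\neq0$, its entries have no common factor, and the kernel of $\Omega$ in $\mathcal A^3$ is $\mathcal Aq$.

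The entries of $q$ vanish on $\Gamma^*$. By Step 2, $q=q'+q''$, where $q'$ and $q''$ have quadratic entries in $I$ and $\bar I$, respectively. The entries of $\Omega q'=-\Omega q''$ are cubics in $I\cap\bar I$, so they vanish. Thus $q'$ and $q''$ are constant multiples of $q$, and at least one is nonzero.

Consequently, the entries of $q$ all lie in $I$ or all lie in $\bar I$. They are real, so they lie in both. Being quadrics, they must vanish, a contradiction. □

## Appendix B: Proof of Lemma 2

Let $\Gamma$ be the set of $N=(d+2)^2-3$ normals. We may assume that $S$ has full column rank and that $\Gamma$, with one more normal, satisfies Proposition 1. Extend $P_1,P_2$ to a basis $P_1,P_2,P_3$ of the forms of $\mathcal R_{d+1}$ vanishing on $\Gamma$. By Proposition 1, $P_3$ has no zero on $\Xi\setminus\Gamma$. So the common zeros of all three forms are exactly $\Gamma$.

A *syzygy of degree $t$* is a triple $G=(G^1,G^2,G^3)\in\mathcal R_t^3$ with $\sum_aG^aP_a=0$. Its third entry vanishes on $\Xi\setminus\Gamma$. At $n_i$, the differentials of $P_1,P_2$ along the sphere are independent. Differentiating the syzygy there gives
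$$G(n_i)=G^3(n_i)\,\kappa_i,\tag{6}$$
where $\kappa_i\in\mathbb R^3$ does not depend on $G$. Define $w(G)_i=\rho_{n_i}G^3(n_i)$, with the weights of (F2).

*Step 1: There is no nonzero syzygy of degree below $d$, and $G\mapsto w(G)$ maps the syzygies of degree $d$ bijectively onto $\mathcal L^\perp$.*

Let $G$ have degree $t\le d$. By (F2), $w(G)$ is orthogonal to the evaluations of $\mathcal R_{2d-t}$. If $w(G)=0$, then $G^3$ vanishes on $\Xi$, so $G^3=0$ by (F2) and its degree. Then $G=0$, because $P_1,P_2$ are coprime of degree $d+1$.

The set $\Gamma$ imposes independent conditions in every degree at least $d+1$. For $t<d$ this forces $w(G)=0$, and hence $G=0$. For $t=d$, the sums $\sum_aG^aP_a$ lie in the space of forms of degree $2d+1$ vanishing on $\Gamma$, which has dimension $4M-N$. The syzygies of degree $d$ therefore have dimension at least $3M-(4M-N)=N-M$. This equals $\dim\mathcal L^\perp$, so the injection is onto.

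*Step 2: A $2$-relation lifts to an identity in $\mathcal R$.* Let $G_1,G_2,G'_1,G'_2$ be the syzygies corresponding to a real $2$-relation. For $\lambda\in\mathbb R^3$ put
$$Q_\lambda=(\lambda\cdot G_1)(\lambda\cdot G'_2)-(\lambda\cdot G_2)(\lambda\cdot G'_1)\in\mathcal R_{2d}.$$
By (6) and the relation, $Q_\lambda$ vanishes on $\Gamma$.

First take $\lambda=(0,0,1)$. All four factors vanish on $\Xi\setminus\Gamma$, so $Q_\lambda$ vanishes there to second order. By (F2), $Q_\lambda=A_1P_1+A_2P_2$ with $A_j\in\mathcal R_{d-1}$. Transversality shows that $A_1,A_2$ vanish on $\Xi\setminus\Gamma$. Then $A_jP_3$ vanishes on $\Xi$ and lies in $(P_1,P_2)$. So $A_j$ is the third entry of a syzygy of degree $d-1$. Step 1 gives $A_j=0$, and hence $Q_\lambda=0$.

This argument applies in any real basis of $\operatorname{span}(P_1,P_2,P_3)$ whose first two members satisfy (F2). Such bases form a nonempty Zariski open set. In a new basis, the third entry of $G$ is $\lambda\cdot G$, where $\lambda$ is a column of the change-of-basis matrix. Thus $Q_\lambda=0$ for a dense set of $\lambda$, and so for all $\lambda$.

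*Step 3: Conclusion.* View this identity as one between products of nonzero linear forms in $\lambda$, over the fraction field of $\mathcal R$. It shows that $G_1$ is proportional over that field to $G_2$ or to $G'_1$. The entries of $G_1$ have no common factor, since removing one would give a syzygy of lower degree. As $\mathcal R$ is a UFD, the ratio lies in $\mathcal R_0=\mathbb R$. Hence $w_2$ or $w'_1$ is a multiple of $w_1$, contrary to Definition 4. □

## Appendix C: Proof of the Necessity Part of Theorem 2

If $N\le M$, then $S$ has a kernel or is invertible, and in both cases $X=I$ is not identifiable. This settles $k=0$. Proposition 4 settles $1\le k\le2d-2$. Two cases remain.

*Case 1: $k>2d$.* Let the columns of $X$ and $X'$ be $\xi_0e$ and $\xi_1e$, where $e$ runs through a basis of $\mathcal R_{d-1}$. With $z_i=\xi_1(n_i)$, this is an ambiguity of rank $d^2\ge M-k$ for every choice of normals.

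*Case 2: $k=2d+1-j$ with $j\in\{1,2\}$.* Here $r=d^2+j$. By Proposition 2, it suffices to treat almost every choice of $N=M+k+2=(d+2)^2-j$ normals. In particular, we may assume that $S$ has full column rank.

There are $j$ independent forms $P_\nu\in\mathcal R_{d+1}$ vanishing at the normals. They have further common zeros on $V$: infinitely many for $j=1$, and $d^2\ge4$ for $j=2$ by Proposition 1. Among these, choose two distinct points that are both real or are complex conjugates.

The line through these points is real. It does not lie in $V$, because the sphere contains no line. So it meets $V$ transversally in just these two points, and contains no normal. Define the line by real linear forms $a,b$, with $a$ nonzero at every normal. On this line, each $P_\nu$ is divisible by the equation of $V$. Hence
$$P_\nu=ag_\nu-bf_\nu,\qquad f_\nu,g_\nu\in\mathcal R_d.$$
Put $z_i=b(n_i)/a(n_i)$. Then $\mathcal U_z$ contains the evaluations of $a\mathcal R_{d-1}$ and of the $f_\nu$. Also, $Z$ is not scalar on $\mathcal U_z$, since it maps $a\xi_0^{d-1}$ to $b\xi_0^{d-1}$.

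Finally, suppose that $ae+\sum_\nu\lambda_\nu f_\nu=0$ with $e\in\mathcal R_{d-1}$. Then
$$\sum_\nu\lambda_\nu P_\nu=a\Big(be+\sum_\nu\lambda_\nu g_\nu\Big).$$
The last factor has degree $d$ and vanishes at all the normals, so it is zero. Thus all $\lambda_\nu=0$ and $e=0$. Therefore $\dim\mathcal U_z\ge d^2+j=r$. □

## Appendix D: Proof of the Necessity Part of Theorem 4

If (4) fails, then $k\ge1$. By Proposition 2, we may take the largest $N$ for which (4) fails. It suffices to find a nonempty open set of failing matrices over each field. Indeed, the complex failing set is constructible by (1), so it is then dense. It is also closed, so it is the whole space.

*Case 1: $r=2$.* Here $M\ge3$ and $N=4M-7$. Let $Q_0$ be a real quadratic form on $\mathbb R^M$ of signature $(2,2)$, or $(2,1)$ if $M=3$. The forms over $\mathbb K$ of the same rank near $Q_0$ make up a manifold of dimension $4M-6$. Each can be written as $l_1l'_2-l_2l'_1$ with linear forms over $\mathbb K$, where $l_1,l_2$ are independent.

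Only multiples of $Q_0$ vanish on its real null cone. We can therefore choose $4M-7$ rows on that cone whose evaluation functionals are independent on the tangent space of the manifold at $Q_0$. By the implicit function theorem, any nearby rows are zeros of some form in the manifold. Taking $X=[l_1,l_2]$ and $X'=[l'_1,l'_2]$ gives condition $(*)$ of Proposition 2.

*Case 2: $r\ge3$.* Put $c=N-M-k$. By (5) and the choice of $N$, we have $c\ge1$ and $(r-1)(c-1)\le2k-2$. The latter is equivalent to $rc\le N-3$. Hence the $c$ elements of
$$\mathcal B=\{r+2+jr:0\le j\le c-2\}\cup\{N-1\}$$
are all at least $r+2$ and are at least $r$ apart. Let $\mathcal H$ be the span of the monomials $\tau^e$ with $0\le e<N$ and $e\notin\mathcal B$.

The set $\{r+2,\dots,N-1\}\setminus\mathcal B$ has $2k-2$ elements, and each of its runs of consecutive integers has length at least two. Cut the runs into blocks of lengths two and three. The blocks of length three are even in number, so they can be paired. Choose the following polynomials:

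- $1,\tau,\dots,\tau^r$;
- $\tau^a$, for each block $\{a,a+1\}$;
- $\tau^b$, $\tau^{a+1}$ and $\tau^a+\tau^{b+1}$, for each pair of blocks $\{a,a+1,a+2\}$, $\{b,b+1,b+2\}$.

These are $(r+1)+(k-1)=M$ polynomials. Together with their multiples by $\tau$, they span $\mathcal H$. Let $S$ hold their values at the nodes $z_i=\varepsilon i$. Let $X$ and $X'$ select the columns $1,\dots,\tau^{r-1}$ and $\tau,\dots,\tau^r$. Then (1) holds.

We claim that, for small $\varepsilon>0$, the derivative of $ZSX-SX'$ with respect to $(X,X',z)$ is onto. Identify $\mathbb K^N$ with $\mathbb K[\tau]/\prod_i(\tau-\varepsilon i)$. Variations of $X$ and $X'$ give all matrices with columns in $\mathcal H$. It remains to show that
$$\delta\longmapsto(\delta,\delta\tau,\dots,\delta\tau^{r-1})\bmod\mathcal H$$
maps onto $(\mathbb K^N/\mathcal H)^r$.

In monomial bases, this map depends continuously on $\varepsilon$, including at $\varepsilon=0$, where the ring is $\mathbb K[\tau]/(\tau^N)$. There, take $\delta=\tau^{e-j}$ with $e\in\mathcal B$ and $0\le j<r$. By the spacing of $\mathcal B$, its image is $\tau^e$ in position $j$ and zero elsewhere. So the map is onto at $\varepsilon=0$, and hence for small $\varepsilon$.

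The implicit function theorem now gives an ambiguity for every matrix near $S$. □
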